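# A Short Proof of a Global Optimality Bound for ICA Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **In Independent Component Analysis, the mixing matrix is often estimated by jointly diagonalizing noisy cumulant matrices. Colombo, Thunberg and Goncalves bounded the error of this estimate, to first order, in terms of the noise level and a computable optimality gap. We derive their bound from one commutator identity. The proof is elementary and replaces all the neglected terms by a single explicit remainder. It gives the published constants at every locally optimal solution. For arbitrary orthogonal matrices one published constant is too small by a factor of two, and we prove the bound with its best possible value.**

## I. Introduction

Many algorithms for Independent Component Analysis (ICA) look for an orthogonal matrix that makes several symmetric matrices nearly diagonal [Cardoso and Souloumiac, 1996] [Cardoso, 1999]. The objective is not convex, so the output need not be a global minimizer. Theorem 1 of [Colombo et al., 2016] nevertheless bounds its distance from a true mixing matrix. The original proof linearizes the stationarity equation of a global minimizer, following [Cardoso, 1994], and inverts a projected Kronecker operator. A second expansion and a quadratic inequality compare this minimizer with the computed solution. A third expansion replaces the unknown eigenvalues by empirical ones.

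The closest other result is the a posteriori bound for joint triangularization of [Colombo and Vlassis, 2016a, Theorem 3] [Colombo and Vlassis, 2016b]. The idea of bounding the error by residual plus noise is taken from there. That argument also linearizes and inverts a Kronecker operator. It uses the eigenvalue gap of one linear combination of the matrices, which can be much smaller than their joint gap, so it does not give the bound considered here. Bounds for joint block diagonalization, in terms of ground-truth quantities, appear in [Cai and Li, 2017].

Our proof starts from the fact that the true eigenprojectors commute with the noiseless matrices. Written in the computed basis, this is an exact equation whose coefficients are the *empirical* eigenvalue differences. Taking norms bounds the error. No global minimizer is introduced, no operator is inverted, and neither the objective nor the eigenvalues are expanded.

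Reading such an equation entry by entry is a classical device [Hoffman and Wielandt, 1953]. Inequality (13) below can be viewed as a version for several matrices of the $\sin 2\theta$ theorem of [Davis and Kahan, 1970]. Section V-D is a variant, proved here in full, of a lemma of [Zhai et al., 2020] on orthogonal matrices with nearly maximal $\ell^4$ norm.

Sections II and III fix the notation. The theorem is stated in Section IV and proved in Section V. Section VI, which the proof does not use, examines the limits of the statement.

## II. ICA and Simultaneous Diagonalisation

For a whitened signal with $n\ge2$ independent sources, the slices of the empirical fourth-order cumulant have the form

$$\hat M_r=M_r+\sigma W_r,\qquad r=1,\dots,R. \tag{1}$$

Here $\sigma>0$, all matrices are real, symmetric and $n\times n$, and some $U_0\in O(n)$ makes every $U_0^TM_rU_0$ diagonal. We call any such $U_0$ an *exact diagonalizer*. Permuting its columns or changing their signs gives another one. The total noise $\mathcal W\ge 0$ is defined by $\mathcal W^2=\sigma^2\sum_r\|W_r\|^2$, where $\|\cdot\|$ is the Frobenius norm.

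The algorithms try to minimize

$$\mathcal L(U)=\sum_{r=1}^R\|\mathrm{off}(U^T\hat M_rU)\|^2,\qquad U\in O(n), \tag{2}$$

where $\mathrm{off}$ sets the diagonal to zero. We write $U_*\in O(n)$ for the computed solution.

## III. Spectral Relaxation and Optimality Gap

The map $A\mapsto U^TAU$ is a linear isometry of the space of $n\times n$ matrices. The spectral relaxation minimizes $L(V)=\sum_r\|\mathrm{off}(V(\hat M_r))\|^2$ over all linear isometries $V$ of this space. A minimizer $V_*$ therefore satisfies $0\le L(V_*)\le\mathcal L(U)$ for every $U\in O(n)$. The optimality gap is

$$\delta_{\rm opt}=\mathcal L(U_*)-L(V_*)\ge0. \tag{3}$$

At an exact diagonalizer only the noise contributes to (2). Hence $L(V_*)\le\mathcal L(U_0)\le\mathcal W^2$, and

$$\mathcal L(U_*)\le\mathcal W^2+\delta_{\rm opt}. \tag{4}$$

## IV. Error Bounds

Let $d_j\in\mathbf R^R$ be the vector with components $[U_*^T\hat M_rU_*]_{jj}$. With $|\cdot|$ denoting Euclidean length, put

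$$\hat\gamma=\min_{j<k}|d_j-d_k|^2,\qquad \hat\Gamma^2=\sum_{j<k}|d_j-d_k|^2,\qquad \hat g=\frac{\hat\Gamma^2}{\hat\gamma}. \tag{5}$$

These definitions require $\hat\gamma>0$, and then $\hat g\ge\binom n2\ge1$. The model (1) determines only the products $\sigma W_r$, so a normalization is needed. We allow any normalization with

$$\sum_r\|W_r\|^2\le\hat g^{\,3}. \tag{6}$$

**Theorem 1.** *Let $\hat M_r$ be as in (1), let $U_*$ be any orthogonal matrix with $\hat\gamma>0$, and normalize the noise as in (6). Set $c=1$ if $U_*$ is a stationary point of (2), for instance a local minimizer, and $c=2$ otherwise. Then there is an exact diagonalizer $U_0$ such that*

$$U_*=U_0e^{\alpha_*X_*},\qquad \alpha_*\ge0,\qquad X_*=-X_*^T,\qquad\|X_*\|=1, \tag{7}$$

*and*

$$\alpha_*\le\frac{\sigma\hat g}{\hat\Gamma}\left(\hat g+2+\sqrt{\hat g^2+4\hat g+1+\frac{c\,\delta_{\rm opt}}{2\sigma^2\hat g}}\right)+\alpha_*^2. \tag{8}$$

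*The remainder satisfies*

$$\alpha_*^2\le\frac{4\pi^2}{\hat\gamma}\left(2\mathcal W+\sqrt{\delta_{\rm opt}}\right)^2. \tag{9}$$

No smallness of $\sigma$, $\delta_{\rm opt}$ or $\alpha_*$ is assumed. For $c=1$, (8) is Eq. (13) of [Colombo et al., 2016]. We take $\hat\Gamma$ from their Eq. (52), since their Eq. (15) omits the square. Their printed statement needs care on three further points, and Section VI shows that its most literal reading is false on each.

*The constant $c$.* They print $c=1$ for every sub-optimal solution. This is correct for local optima, the subject of their paper. For arbitrary orthogonal matrices no $c<2$ works. The factor is lost in their Eq. (43), because only half the squared norm of a skew-symmetric matrix lies below the diagonal.

*The noise.* Their Eq. (53) uses $\mathcal W\le\sigma$, which implies (6). Their Section II asks only that each $\|W_r\|\le1$. This implies (6) when $R\le\hat g^3$, as in all their experiments. For larger $R$, the theorem applies with $\sigma\sqrt R$ in place of $\sigma$.

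*The remainder.* Their statement writes $O(\sigma^2)$ for the neglected terms. Their proof, at Eqs. (55)–(56), specifies that these include second-order terms in $\alpha_*$. In (8) the only such term is $\alpha_*^2$. By (9), it is truly $O(\sigma^2)$ when $\mathcal W=O(\sigma)$, $\delta_{\rm opt}=O(\sigma^2)$ and $\hat\gamma$ stays away from zero.

*Outline of the proof*

(i) *Commutator identity*: the true eigenprojectors are nearly diagonal in the basis $U_*$.

(ii) *From projectors to the angle*: their off-diagonal parts control $\alpha_*-\alpha_*^2$.

(iii) *Empirical bound*: inserting (4) gives (8), which completes the proof of the original claim.

(iv) *Size of the remainder*: a suitable order and choice of signs for the columns of $U_0$ give the additional estimate (9).

## V. Proof of Theorem 1

### A. Commutator identity

Split $U_*^T\hat M_rU_*=D_r+F_r$ into its diagonal and off-diagonal parts, and let $N_r=\sigma U_*^TW_rU_*$. We regard a family $A=(A_1,\dots,A_R)$ as one matrix with entries $A_{jk}\in\mathbf R^R$ and squared norm $\sum_r\|A_r\|^2$. Thus $D_{jj}=d_j$, $\|F\|^2=\mathcal L(U_*)$ and $\|N\|=\mathcal W$.

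Let $U_0$ be any exact diagonalizer. Define $Q$, the projectors $P_i$ and the number $t\ge0$ by

$$Q=U_0^TU_*,\qquad P_i=Q^Te_ie_i^TQ,\qquad 2t^2=\sum_{i=1}^n\|\mathrm{off}(P_i)\|^2, \tag{10}$$

where $e_1,\dots,e_n$ is the standard basis. Each matrix $D_r+F_r-N_r=Q^T(U_0^TM_rU_0)Q$ commutes with $P_i$. With $[A,B]=AB-BA$, this says

$$[D,P_i]=[N-F,P_i]. \tag{11}$$

For every family $A$,

$$\sum_i\|[D,P_i]\|^2\ge2\hat\gamma t^2,\qquad \sum_i\|[A,P_i]\|^2\le2\|A\|^2. \tag{12}$$

The first inequality holds because the $(j,k)$ entry of $[D,P_i]$ is $(d_j-d_k)[P_i]_{jk}$. For the second, conjugate by $Q$, so that $P_i$ becomes $e_ie_i^T$. The commutator then keeps, up to sign, only the off-diagonal entries in row $i$ and column $i$. Each such entry is counted twice in the sum.

By (11) and (12),

$$\sqrt{\hat\gamma}\,t\le\mathcal W+\|F\|. \tag{13}$$

Now suppose that $U_*$ is stationary. We have $\mathcal L=\sum_r\|\hat M_r\|^2-\sum_j|d_j|^2$, and rotating columns $j$ and $k$ of $U_*$ changes $d_j$ and $d_k$ at the rates $2F_{jk}$ and $-2F_{jk}$. Hence $F_{jk}\perp d_j-d_k$. Let $\Pi_i$ be the diagonal part of $P_i$, and rearrange (11) as

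$$[D,P_i]+[F,\Pi_i]=[N,P_i]-[F,\mathrm{off}(P_i)].$$

The two terms on the left are orthogonal, since their $(j,k)$ entries are multiples of $d_j-d_k$ and of $F_{jk}$. Therefore

$$\|[D,P_i]\|\le\|[N,P_i]\|+2\|F\|\,\|\mathrm{off}(P_i)\|.$$

Taking the Euclidean norm over $i$ and using (12) gives

$$\sqrt{\hat\gamma}\,t\le\mathcal W+2t\|F\|\qquad\text{if $U_*$ is stationary.} \tag{14}$$

### B. From projectors to the angle

Take any exact diagonalizer with $\det Q=1$, changing the sign of a column if necessary. By the real normal form of a rotation, $Q=e^X$ for a real skew-symmetric $X$ with eigenvalues $\mathrm i\theta_1,\dots,\mathrm i\theta_n$, where $|\theta_k|\le\pi$. This gives (7), with $\alpha_*^2=\|X\|^2=\sum_k\theta_k^2$.

Put $Z=Q-I-X$. Since $X$ is normal and $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$, we have $\|Z\|\le\alpha_*^2/2$. Also $Q_{ii}=1+Z_{ii}$, so for $i\ne j$,

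$$[P_i]_{ij}=[P_i]_{ji}=Q_{ii}Q_{ij}=X_{ij}+Z_{ij}+Z_{ii}Q_{ij}.$$

Take Euclidean norms over all pairs $i\ne j$. By (10), the left side has norm at most $t$. On the right, the first term has norm $\alpha_*$. The other two each have norm at most $\|Z\|$, because the rows of $Q$ are unit vectors. Thus

$$\alpha_*-\alpha_*^2\le t. \tag{15}$$

### C. Empirical bound

Let $s=\alpha_*-\alpha_*^2$, so that $s\le t$ and $s\le1/4$. Then

$$\sqrt{\hat\gamma}\,s\le\mathcal W+\frac c2\|F\|\le\mathcal W+\sqrt{\mathcal W^2+\frac{c\,\delta_{\rm opt}}2}. \tag{16}$$

The first inequality is trivial if $s\le0$. Otherwise it follows from (13) when $c=2$, and from (14) multiplied by $s/t\le1$ when $c=1$. The second follows from (4) and $c/2\le1$.

Since $\hat\Gamma=\sqrt{\hat g\hat\gamma}$, the desired inequality (8) is the same as

$$\sqrt{\hat\gamma}\,s\le\sigma\sqrt{\hat g}\,(\hat g+2)+\sqrt{\sigma^2\hat g\,(\hat g^2+4\hat g+1)+\frac{c\,\delta_{\rm opt}}2}. \tag{17}$$

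This follows from (16) term by term, because (6) says that $\mathcal W\le\sigma\hat g^{3/2}$.

### D. Size of the remainder

We are still free to permute the rows of $Q$ and change their signs. Neither operation changes $t$. With $m_i=\max_jQ_{ij}^2$, we have

$$2t^2=\sum_i\Big(1-\sum_jQ_{ij}^4\Big)\ge\sum_i(1-m_i).$$

Each row and each column contains at most one entry with $Q_{ij}^2>1/2$. Permute the rows to bring all such entries to the diagonal, and choose signs so that every $Q_{ii}\ge0$. If $m_i>1/2$, then $1-Q_{ii}\le1-Q_{ii}^2=1-m_i$. Otherwise $1-Q_{ii}\le1\le2(1-m_i)$. Summing gives $n-\mathrm{Tr}\,Q\le4t^2$.

If $\det Q=-1$, then $-1$ is an eigenvalue of $Q$, so $n-\mathrm{Tr}\,Q\ge2$. Changing the sign of one row increases this quantity by at most $2$, and so at most doubles it. In either case we obtain $\det Q=1$ and $n-\mathrm{Tr}\,Q\le8t^2$.

Sections V-B and V-C apply to this choice of $U_0$. Since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ for $|\theta|\le\pi$,

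$$\alpha_*^2\le\frac{\pi^2}2\,(n-\mathrm{Tr}\,Q)\le4\pi^2t^2. \tag{18}$$

Together with (13) and (4), this proves (9). ∎

## VI. Extensions and Examples

### A. Two extensions

If $\mathcal W\le\sigma$ and $\delta_{\rm opt}\le16\hat g^3\sigma^2$, then (8) holds with $c=1$ even when $U_*$ is not stationary. Indeed, $h=\sigma\hat g^{3/2}$ is then at least $\sqrt{\delta_{\rm opt}}/4$. The right side of (17) is therefore at least

$$2\sigma+h+\sqrt{h^2+\delta_{\rm opt}/2}\ \ge\ 2\sigma+\sqrt{\delta_{\rm opt}}\ \ge\ \mathcal W+\|F\|,$$

and (13) and (15) apply.

If $U_*$ is stationary and passes the empirical test $\mathcal L(U_*)\le\hat\gamma/16$, then (14) gives $t\le2\mathcal W/\sqrt{\hat\gamma}$. By (15) and (18),

$$\alpha_*\le\frac{\mathcal W}{\sqrt{\hat\gamma}}+\frac{16\pi^2\mathcal W^2}{\hat\gamma}. \tag{19}$$

In this case the optimality gap drops out of both the bound and the remainder.

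### B. Three examples

In each example the matrices $\hat M_r$ commute, so $L(V_*)=0$ and $\delta_{\rm opt}=\mathcal L(U_*)$. We let $\sigma\to0$, take the smallest $\alpha_*$ allowed by (7), and write $B$ for the first term on the right of (8).

*1) For arbitrary $U_*$, the value $c=2$ is optimal.* Take $n=2$, $R=1$, $M_1=\mathrm{diag}(1,0)$ and $W_1=0$. Let $U_*$ be the rotation by $\theta=K\sigma$, with $K>0$ fixed. Then $\hat g=1$, $\hat\gamma=\cos^22\theta$ and $\delta_{\rm opt}=\frac12\sin^22\theta$. Hence

$$\alpha_*=\sqrt2K\sigma,\qquad B=\big(3+\sqrt{6+cK^2}\big)\sigma+O(\sigma^3).$$

For any $c<2$ and large $K$, the difference $\alpha_*-B$ is positive and of first order. For $c=1$, $K=10$ suffices.

*2) The condition $\|W_r\|\le1$ alone is not enough.* Take $R$ copies of

$$M_r=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad W_r=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

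The small rotation $U_*$ with $\tan2\theta=\sqrt2\sigma$ is a global minimizer. It has $\delta_{\rm opt}=0$, $\hat g=1$ and $\hat\gamma=R(1+2\sigma^2)$. Thus $\alpha_*=\sigma+O(\sigma^3)$, whereas $B\le(3+\sqrt6)\sigma/\sqrt R$. The bound fails at first order for $R\ge30$. This example also shows that the leading term of (19) is sharp.

*3) The remainder cannot always be $O(\sigma^2)$, even at stationary points.* Take $n=R=16$, $M_r=e_re_r^T$ and $W_r=0$. Let $U_*$ be the reflection with diagonal entries $7/8$ and all other entries $-1/8$. Then $d_j-d_k=\frac34(e_j-e_k)$, while the $j$th and $k$th components of $F_{jk}$ are equal. So $U_*$ is stationary.

Here $\hat\gamma=9/8$ and $\delta_{\rm opt}=105/16$, which gives $B\to\sqrt{35/12}<2$. The exact diagonalizers are the signed permutation matrices, and each of them satisfies

$$\alpha_*^2\ge\|U_*-U_0\|^2=32-2\,\mathrm{Tr}(U_0^TU_*)\ge4.$$

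Thus $\alpha_*-B$ does not tend to zero. We do not know whether the same can happen at a local minimizer. Inequalities (8) and (9) hold there regardless.

## VII. Conclusions

The empirical error bound of [Colombo et al., 2016] follows by taking norms in the commutation relation (11). The optimality gap enters only through the residual estimate (4). Working in the computed basis removes the need for a global minimizer and for estimates of the true eigenvalues. It also yields (9), a quantitative form of the closeness to the ground truth that the first-order analysis had to assume.
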